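# Kemeny Aggregation with Two Camps of Voters

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kemeny aggregation problem asks for a total order on $n$ candidates with the minimum total $\tau$-distance from $m$ given votes. It is trivial for two votes, and fixed-parameter tractable when all votes are close to each other. We study the common generalization in which the votes are total orders that form two camps, and any two votes in the same camp are at distance at most $k$. The camps may be arbitrarily far apart. We solve this problem in time $O^*(2^{O(k^2)}n^k)$, and in time $O^*(2^{O(k^2)})$ when the camps have equal sizes. Under the Exponential Time Hypothesis, both exponents are optimal up to constant factors: there is no $2^{o(k^2)}(nm)^{O(k)}$ algorithm even for equal camps, and no $f(k)(nm)^{o(k)}$ algorithm for camps whose sizes differ by one. The latter case is also W[1]-hard, so a single extra vote separates a fixed-parameter tractable problem from a hard one.

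## 1 Introduction

A group that is asked to rank a set of alternatives often falls into two camps, whose members nearly agree among themselves and disagree sharply with the other side. We ask whether the Kemeny aggregation problem is tractable for such a group. In this problem, the input is a multi-set of $m$ total orders (*votes*) on $n$ *candidates*. An *optimal aggregation* is a total order that minimizes the sum of its $\tau$-distances from the votes, where the $\tau$-distance counts the pairs on which two orders disagree.

The problem is NP-hard [2]. Dwork et al. [7] proved hardness for four votes, and Peters [16] and Madarasi [13] recently proved it for three. For two votes, either vote is optimal.

Betzler et al. [3] showed that the problem is fixed-parameter tractable (FPT) in the optimum total distance $k_t$, and in the average and maximum distances $k_{avg}$ and $k_{max}$ between votes. Simjour [17] improved their running times, obtaining $O^*(4.829^{k_{max}})$ in particular. She also introduced the parameter $k_t/m\le k_{max}$ and gave an algorithm that lists all optimal aggregations. Later, Karpinski and Schudy [12] reduced the time for finding one optimal aggregation to $O^*(2^{O(\sqrt{k_t/m})})$, and Nishimura and Simjour [15] reduced the time for listing them to $O^*(4^{k_t/m})$. FPT algorithms are also known for the maximum range of a candidate [3], the unanimity width [1], and the single-peaked and single-crossing widths [4].

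None of these parameters is bounded for two tight camps. For example, let one camp consist of all orders within distance two of a fixed order, and the other of their reverses. Each camp has diameter at most four, while all the parameters above grow with $n$. Polarized elections have been studied by Faliszewski et al. [8] and by Duchin and Tapp [6], with the aim of measuring polarization and finding the clusters. To our knowledge, the complexity of aggregating two tight camps into one order has not been considered.

**Our results.** Suppose that the votes form two camps, each with $k_{max}\le k$, and that the sizes of the camps differ by $\delta$. We give an algorithm that runs in polynomial time for every fixed $k$. It is FPT in $k$ if $\delta=0$, and also if $m/\delta$ is bounded. When $\delta>0$, it can count and list all optimal aggregations.

We complement the algorithm with two lower bounds. Under the Exponential Time Hypothesis (ETH), the exponent $k^2$ is necessary even for $\delta=0$, although $\sqrt k$ suffices for one camp. For $\delta=1$ the problem is W[1]-hard, and under ETH the degree of the polynomial cannot be reduced to $o(k)$. Figure 1 summarizes the results.

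| Camps of diameter $\le k$ | Running time | Lower bound |
|---|---|---|
| one | $O^*(2^{O(\sqrt k)})$ [12] | |
| **two, $\delta=0$** | $O^*(2^{O(k^2)})$ | no $2^{o(k^2)}(nm)^{O(k)}$ under ETH |
| **two, $\delta>0$** | $O^*(2^{O(k^2)}\min\{n,m/\delta\}^k)$ | for $\delta=1$: W[1]-hard, and no $f(k)(nm)^{o(k)}$ under ETH |
| three | | NP-hard for $k=0$ [13, 16] |

*Figure 1: Kemeny aggregation by number of camps. The two middle rows are proved in this paper.*

Section 2 sets up the notation, Section 3 describes the algorithm, and Section 4 proves the lower bounds. Three technical lemmas are proved in the appendix.

## 2 Preliminaries

Let $U$ be the set of candidates. We view a total order $\sigma$ on $U$ as a set of ordered pairs, and write $u<_\sigma v$ for $(u,v)\in\sigma$. Then $\tau(\sigma,\pi)=|\sigma-\pi|$. For a multi-set $\mathcal I$ of votes, $\tau(\sigma,\mathcal I)=\sum_{\pi\in\mathcal I}\tau(\sigma,\pi)$, and $OPT(\mathcal I)$ is the set of orders that minimize this sum. The number of votes in $\mathcal I$ that put $u$ before $v$ is $num_{(u,v)}(\mathcal I)$, and
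$$w(u,v)=num_{(u,v)}(\mathcal I)-num_{(v,u)}(\mathcal I).$$
The $O^*$ notation hides factors polynomial in $n$ and $m$.

**Definition 1.** For an integer $k\ge1$, a *$k$-split* of $\mathcal I$ is a partition into non-empty multi-sets $A$ and $B$, called *camps*, such that $|A|\ge|B|$ and any two votes in the same camp have distance at most $k$. Its *lead* is $\delta=|A|-|B|$.

The $k$-splits correspond to the proper 2-colourings, using both colours, of the graph that joins votes at distance more than $k$. A subset-sum computation over the components of this graph finds, in polynomial time, a $k$-split for each attainable lead. We therefore assume that the split is given.

**Observation 1.** *If every vote puts $u$ before $v$, then so does every optimal aggregation.*

This is standard (see [17]): otherwise, exchanging $u$ and $v$ would reduce the distance from every vote.

**Observation 2.** *If $\pi$ and $\pi'$ order $u$ and $v$ differently, then the positions of $u$ and $v$ in $\pi$ differ by at most $\tau(\pi,\pi')$.*

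*Proof.* The orders disagree on $\{u,v\}$, and on $\{u,z\}$ or $\{z,v\}$ for every $z$ that lies between $u$ and $v$ in $\pi$. ∎

The next observation explains why we bound the maximum distance in a camp rather than the average.

**Observation 3.** *The problem is NP-hard for two equal camps, each with average pairwise distance at most one.*

*Proof.* Take any instance $\mathcal I_0$ and any order $\pi$. Form one camp from $\mathcal I_0$ and $n^2|\mathcal I_0|$ copies of $\pi$, and the other from $\mathcal I_0$ and as many copies of the reverse of $\pi$. The optimal aggregations do not change. In each camp, at most a $2/n^2$ fraction of the pairs involve a vote of $\mathcal I_0$, and every distance is less than $n^2/2$. ∎

Our lower bounds start from two known results.

**Lemma 1.**

(a) [9, 10] *Under ETH, the minimum size of a vertex cover in an $N$-vertex graph of maximum degree three cannot be computed in time $2^{o(N)}$.*

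(b) [5, Chapters 13 and 14] *Given a graph $G$ with vertex classes $V_1,\dots,V_\kappa$, deciding whether some clique has a vertex in every class is W[1]-hard with parameter $\kappa$. Under ETH, it cannot be done in time $f(\kappa)|G|^{o(\kappa)}$ for any computable $f$.*

## 3 A parameterized algorithm

### 3.1 Finding an optimal aggregation

Fix votes $\pi_A\in A$ and $\pi_B\in B$. Name the candidates $1,\dots,n$ in the order of $\pi_A$, and let $y(u)$ be the position of $u$ in $\pi_B$. If $u<v-k$, then by Observation 2 all votes in $A$ put $u$ before $v$, and hence
$$w(u,v)=\delta+2\,num_{(u,v)}(B).\tag{1}$$
Similarly, $num_{(u,v)}(B)$ is zero if $y(u)>y(v)+k$, and is $|B|$ if $y(u)<y(v)-k$.

For a total order $\sigma$ on $\{1,\dots,i\}$, let $cost(\sigma)$ be the sum of $w(u,v)$ over the pairs with $u<v$ and $v<_\sigma u$. For $i=n$, this equals $\tau(\sigma,\mathcal I)-\tau(\pi_A,\mathcal I)$.

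Like the enumeration algorithm of [17], we use the fact that consecutive candidates in an optimal aggregation never contradict a strict majority.

**Definition 2.** A total order $\sigma$ on $\{1,\dots,i\}$ is *tame* if

- (T1) whenever $v$ is immediately followed by $u$ in $\sigma$, we have $u\ge v-k$; and
- (T2) whenever $u<v-k$ and $y(u)<y(v)-k$, we have $u<_\sigma v$.

**Lemma 2.** *Some optimal aggregation is tame, and if $\delta>0$ then all are. Deleting the largest candidate from a tame order leaves a tame order.*

*Proof.* The pairs in (T2) are unanimous, so every optimal aggregation satisfies (T2). If a consecutive pair violates (T1), swapping it brings the order closer to $\pi_A$ and, by (1), lowers the cost by at least $\delta$. Thus an optimal aggregation closest to $\pi_A$ is tame, and for $\delta>0$ no optimal aggregation has such a pair.

Deleting the largest candidate $v$ preserves (T2). If it makes $p$ immediately followed by $u$, then $u\ge v-k>p-k$, so it preserves (T1) too. ∎

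A tame order can therefore be built by inserting $1,2,\dots,n$ in turn. Let $W_i=\{s\ge 1:i-k<s\le i\}$ be the *window*. By (T1), candidate $i+1$ is inserted either at the end or immediately before a member of $W_i$. We call these at most $k+1$ possibilities the *moves*.

In contrast to the dynamic programs of Betzler et al. [3], a move can place a candidate ahead of arbitrarily many earlier ones. The key point is that little needs to be remembered about them. For a set $X$ of candidates, let
$$low(X)=\{u\in X: y(u)\le \min_{x\in X}y(x)+2k\},\qquad low(\emptyset)=\emptyset .$$

**Definition 3.** Let $\sigma$ be a tame order on $\{1,\dots,i\}$. For $s\in W_i$, let $T(s)=\{u\le i-k: s<_\sigma u\}$. The *signature* of $\sigma$ consists of the restriction of $\sigma$ to $W_i$ and, for every $s\in W_i$, the set $low(T(s))$ and the *counter* $\delta|T(s)|$.

**Lemma 3.** *The signature of a tame order and a move determine whether the resulting order is tame. If it is, they also determine its signature and the change in cost.*

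*Proof.* Let $v=i+1$ be the inserted candidate. Put $X=T(s)$ if $v$ is inserted immediately before $s$, and $X=\emptyset$ if it is inserted at the end. Then $X$ is the set of candidates $u<v-k$ that follow $v$. The signature and the move determine $low(X)$, $\delta|X|$, and the order on $W_i\cup\{v\}$.

Every move preserves (T1). It preserves (T2) exactly when $y(u)\ge y(v)-k$ for all $u\in X$, which can be read from $low(X)$. Suppose that this holds. By (1), the cost changes by
$$\sum_{u\in W_i,\ u\text{ follows }v}w(u,v)\;+\;\delta|X|\;+\;2\sum_{u\in X}num_{(u,v)}(B).$$
A non-zero term in the last sum has $y(u)\le y(v)+k\le\min_{x\in X}y(x)+2k$. So that sum can be restricted to $low(X)$.

To obtain the new sets, put $T(v)=X$. If $i\ge k$, then the candidate $u=i-k+1$ leaves the window and is added to $T(t)$ for each $t\in W_{i+1}$ that precedes it. The counters can be updated directly. The other entries can be updated because $low(Y\cup\{u\})=low(low(Y)\cup\{u\})$ for every set $Y$. ∎

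Storing $k$ sets that might lie anywhere in $\pi_B$ appears to require $n^k$ signatures. The two conditions of Definition 2 together prevent this.

**Lemma 4.** *For each $i$, the signatures with their counters omitted take at most $k!\,\big((k+1)^2\,4^k\big)^k=2^{O(k^2)}$ values.*

*Proof.* Suppose that $T(s)\neq\emptyset$. Let $r$ be its first member in $\sigma$, and let $u$ be its member with the least value of $y$. The immediate predecessor of $r$ is in $W_i$, so (T1) gives $i-2k<r\le i-k$.

If $u\le i-3k$, then $u<r-k$ and $r<_\sigma u$. In this case (T2) gives $y(r)-k\le y(u)<y(r)$, which leaves $k$ choices for $r$ and then $k$ choices for $u$. Otherwise $i-3k<u\le i-k$. Hence $u$ belongs to a set of at most $k^2+2k$ candidates that does not depend on $\sigma$.

Given $u$, there are at most $2^{2k}$ possibilities for $low(T(s))$. Including the empty set, there are at most $(k+1)^24^k$ possibilities for each $s$. The window has at most $k!$ orders. ∎

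**Algorithm 1: TwoCampAggregation**

```
Require: a k-split (A, B)
1  S_0 ← {the empty order}
2  for i = 1, …, n do
3      C ← the tame orders obtained from a member of S_{i−1} by one move
4      remove from C the orders that have a counter larger than 2km
5      S_i ← one order of minimum cost for each signature that occurs in C
6  return an order of minimum cost in S_n
```

**Theorem 1.** *Given a $k$-split with lead $\delta$, Algorithm 1 returns an optimal aggregation. It runs in time $O^*(2^{O(k^2)})$ if $\delta=0$, and in time $O^*(2^{O(k^2)}\min\{n,m/\delta\}^k)$ if $\delta>0$.*

*Proof.* Let $\sigma$ be a tame optimal aggregation, and let $\sigma_i$ be its restriction to $\{1,\dots,i\}$. For all $u<v$ we have $w(u,v)\ge\delta-2\,num_{(v,u)}(A)$. Therefore
$$0\ge cost(\sigma)\ge\delta\,\tau(\sigma,\pi_A)-2\tau(\pi_A,A)\ge\delta\,\tau(\sigma,\pi_A)-2km .$$
Every counter of $\sigma_i$ is at most $\delta\,\tau(\sigma,\pi_A)$, so its signature survives line 4. By Lemmas 2 and 3 and induction on $i$, the set $S_i$ contains an order with the signature of $\sigma_i$ and no larger cost. This proves correctness.

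If $\delta=0$, all counters are zero. Otherwise, each retained counter takes at most $\min\{n,1+2km/\delta\}\le 3k\min\{n,m/\delta\}$ values. Lemma 4 now gives the running times. ∎

### 3.2 Enumerating optimal aggregations

**Corollary 1.** *If $\delta>0$, then $|OPT(\mathcal I)|$ can be computed within the time bound of Theorem 1. After preprocessing within the same bound, $OPT(\mathcal I)$ can be listed with polynomial delay.*

*Proof.* Form a layered multigraph whose vertices are the retained signatures and whose edges are the moves between them, weighted by the change in cost. By Lemma 3, distinct paths from the first layer to the last describe distinct tame orders, and the weight of a path is the cost of its order. By Lemma 2 and the proof of Theorem 1, every optimal aggregation occurs in this way. It remains to count or list the minimum-weight paths in an acyclic graph of depth $n$ and out-degree at most $n$. ∎

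## 4 Lower bounds

Both reductions fix two reference orders $\pi_1,\pi_2$ and perturb them slightly. We write $[p<q]$ for the function of $\sigma$ that is $1$ if $p<_\sigma q$ and $0$ otherwise. We write $\simeq$ for equality up to an additive constant independent of $\sigma$.

**Definition 4.** A function $F$ on total orders is *$d$-realizable with $M$ pairs* if there is a multi-set $\mathcal I$, consisting of $M$ votes within distance $d$ of $\pi_1$ and $M$ votes within distance $d$ of $\pi_2$, such that
$$\tau(\sigma,\mathcal I)\simeq M\big(\tau(\sigma,\pi_1)+\tau(\sigma,\pi_2)\big)+2F(\sigma).\tag{2}$$

Such an $\mathcal I$ has a $2d$-split with lead zero. Sums of functions are realized by unions of multi-sets, and $M$ can be increased by adding copies of $\pi_1$ and $\pi_2$.

A *block* is a set of candidates that is consecutive in both $\pi_1$ and $\pi_2$, and is ordered oppositely by them. Part (a) of the next lemma is a local version of McGarvey's construction [14].

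**Lemma 5.**

(a) *If $p\ne q$ belong to a block of size at most $d$, then $[q<p]$ and $-[q<p]$ are $d$-realizable with one pair.*

(b) *Let $p\in X$ and $q\in Y$, where $X$ and $Y$ are disjoint blocks and $Y$ precedes $X$ in $\pi_i$. Let $Z$ be the set of candidates between $Y$ and $X$ in $\pi_i$. If $|X|+|Y|+|Z|\le d$, then $[q<p]+\sum_{z\in Z}[z<p]$ is $d$-realizable with at most $d$ pairs.*

*Proof.* (a) In both reference orders, move $p$ to the position immediately before $q$. Only pairs inside the block change. The two new votes both put $p$ before $q$, and are opposite on every other pair in the block. This realizes $[q<p]$. For the negative sign, use $-[q<p]\simeq[p<q]$.

(b) In $\pi_i$, move $q$ to the end of $Y$, and then move $p$ to the position immediately before $q$. Pair the resulting vote $\rho$ with the other reference order. This pair realizes $\sum_{(a,b)\in\rho-\pi_i}[b<a]$. The sum consists of the required terms and at most $|X|+|Y|-2$ terms inside $X$ or inside $Y$. Cancel the latter using (a). ∎

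### 4.1 Camps of equal size

**Theorem 2.** *Under ETH, no algorithm finds an optimal aggregation for $k$-splits with lead zero in time $2^{o(k^2)}(nm)^{O(k)}$.*

We start from Karp's reduction from vertex cover to feedback arc set [11]. It represents a vertex $v$ by two elements $v^-$ and $v^+$, charges one unit if $v^+$ precedes $v^-$, and requires $u^+<v^-$ and $v^+<u^-$ for every edge $uv$. The difficulty is to impose these requirements for an $N$-vertex graph while changing only $O(\sqrt N)$ pairs in each vote. We arrange that the two ends of an edge are close in at least one reference order. One requirement is imposed there, and the other is passed along a chain of auxiliary candidates in the other order.

Let $G$ have $N\ge2$ vertices and maximum degree three. Put $K=\lceil\sqrt N\rceil$ and $R=K+1$.

**The grid.** A *site* is an integer point $(i,j)$ with $0\le i,j\le K(K-1)$ such that $K$ divides $i$ or $j$. It is a *node* if $K$ divides both, so there are $K^2$ nodes. A *link* consists of the $K+1$ sites on the horizontal or vertical segment between two neighbouring nodes. The *level* of a site is $(i+j)/K$. The end of a link with the smaller level is its *lower* end, and the other is its *upper* end.

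Place the vertices of $G$ at distinct nodes. Route each edge along the row of one endpoint and then along the column of the other. For each link on the route, create one new vertex at each end of the link, and join these two vertices by a *long edge*. Complete the long edges of the route to a path between the endpoints by *short edges*, which join vertices at the same node. Let $G'$ be the graph in which these paths replace the edges of $G$.

Subdividing an edge twice increases the vertex cover number $vc$ by one. Hence $vc(G')-vc(G)$ is the number of long edges. At most $6K$ routes visit a node, so each node holds $O(K)$ vertices. Each vertex lies on at most one long edge.

**The candidates and reference orders.** For each vertex $v$ of $G'$, put candidates $v^-$ and $v^+$ at its node. For each link, create its own *couriers* $z_0,\dots,z_K$, one at each of its sites, from the lower end to the upper end. Each node holds $O(K)$ candidates, and every other site holds one. Define
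$$\xi(i,j)=Ri-j,\qquad \eta(i,j)=Rj-i .$$
The order $\pi_1$ lists the sites by increasing $\xi$, and $\pi_2$ lists them by increasing $\eta$, with ties between sites broken arbitrarily. The candidates at one site are listed consecutively, in opposite orders in $\pi_1$ and $\pi_2$. Thus each site is a block.

Along a horizontal link, $\xi$ increases and $\eta$ decreases. We apply Lemma 5(b) to such a link in two ways, taking $X$ and $Y$ to be the sites of $p$ and $q$:

- A *step* has $(p,q)=(z_{t+1},z_t)$ and uses $\pi_1$. All members of $Z$ are called *strays*.
- A *jump* has $(p,q)=(u^+,v^-)$, where $uv$ is a long edge on the link and $u$ is at the lower end. It uses $\pi_2$. Here $Z$ contains $z_1,\dots,z_{K-1}$, and its other members are called *strays*.

For vertical links, the roles of $\pi_1$ and $\pi_2$ are exchanged. The following lemma is proved in the appendix.

**Lemma 6.** *In every step and jump, $|Z|=O(K)$. Moreover, every stray $z$ satisfies at least one of the following:*

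(i) *$z$ precedes $p$ in both $\pi_1$ and $\pi_2$;*

(ii) *both coordinates of the site of $z$ are strictly larger than those of the lower end of the link.*

**The objective.** For a step or jump $(p,q)$, let $S(p,q)$ be the sum of $[z<p]$ over its strays $z$ that do not satisfy (i). Put $H=|V(G')|+1$ and $H'=H+KH^2$. Let $F$ be the sum of the following terms.

1. For each vertex $v$: $\ [v^+<v^-]$.
2. For each short edge $uv$: $\ H\big([v^-<u^+]+[u^-<v^+]\big)$.
3. For each link and $0\le t<K$: $\ H'\big([z_t<z_{t+1}]+S(z_{t+1},z_t)\big)$.
4. For each long edge $uv$, with $u$ at the lower end of its link:
$$H\Big([z_K<v^+]+[u^-<z_0]+[v^-<u^+]+\sum_{t=1}^{K-1}\big([z_t<u^+]-[z_0<u^+]\big)+S(u^+,v^-)\Big).$$

Call $\sigma$ *admissible* if $\pi_1\cap\pi_2\subseteq\sigma$. To construct admissible orders, we use a *schedule*. This is a real function $\theta$ on the candidates with two properties. The couriers of a link whose lower end has level $\ell$ all have $\theta=\ell+0.5$. Every candidate at a node of level $\ell$ has $|\theta-\ell|\le0.7$. The next lemma is also proved in the appendix.

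**Lemma 7.** *If $\sigma$ lists the candidates in non-decreasing order of a schedule, then $\sigma$ is admissible and every $S(p,q)$ is zero at $\sigma$.*

**Lemma 8.** *The minimum of $F$ over the admissible orders is $vc(G')$.*

*Proof.* We first show that $F(\sigma)\ge vc(G')$ for every $\sigma$. We may assume that $F(\sigma)<H$. The negative terms of $F$ contribute at least $-KH^2$ in total, so all terms of type 3 vanish. Hence $z_K<_\sigma\dots<_\sigma z_0$ on every link, and each difference $[z_t<u^+]-[z_0<u^+]$ is non-negative. It follows that the indicators of type 2 and the first three indicators of type 4 vanish.

Consequently $u^+<_\sigma v^-$ and $v^+<_\sigma u^-$ for every edge $uv$. For a long edge, the second relation comes from $v^+<_\sigma z_K<_\sigma z_0<_\sigma u^-$. The set $\{v:v^+<_\sigma v^-\}$ is a vertex cover, since an uncovered edge would give the cycle $u^-<_\sigma u^+<_\sigma v^-<_\sigma v^+<_\sigma u^-$. Its size is at most $F(\sigma)$.

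Conversely, let $C$ be a vertex cover. For a vertex $v$ at level $\ell$, define a schedule as follows.

- If $v\in C$, set $\theta(v^+)=\ell-0.7$ and $\theta(v^-)=\ell+0.7$.
- If $v\notin C$ and $v$ is the upper end of a long edge, set $\theta(v^-)=\theta(v^+)=\ell-0.6$.
- For any other $v\notin C$, set $\theta(v^-)=\theta(v^+)=\ell+0.6$.

Sort the candidates by $\theta$. Break ties so that $v^-$ precedes $v^+$ for $v\notin C$, and so that the couriers of each link appear in the order $z_K,\dots,z_0$. By Lemma 7, this order is admissible and the terms of type 3 vanish. The terms of type 1 sum to $|C|$.

For a short edge $uv$ at level $\ell$ with $u\in C$, we have $\theta(u^+)<\ell-0.6\le\theta(v^-)$ and $\theta(v^+)\le\ell+0.6<\theta(u^-)$. So the terms of type 2 vanish.

For a long edge $uv$ with $u$ at level $\ell$ and $v$ at level $\ell+1$, we have $\theta(v^+)\le\ell+0.4$ and $\theta(u^-)\ge\ell+0.6$. Thus $v^+$ precedes the couriers of the link and $u^-$ follows them. If $u\in C$, then $\theta(u^+)=\ell-0.7<\theta(v^-)$. If $v\in C$, then $\theta(u^+)<\ell+1.7=\theta(v^-)$. Finally, $\theta(u^+)\ne\ell+0.5$, so all couriers of the link lie on the same side of $u^+$. Hence the terms of type 4 vanish, and $F=|C|$. ∎

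*Proof of Theorem 2.* Let $F'$ be defined like $F$, except that each $S(p,q)$ runs over all strays. On admissible orders, $F'-F$ is a known constant. Each term of $F'$ is a combination of steps and jumps, with positive integer coefficients, and of indicators within one site. By Lemmas 5 and 6, $F'$ is $O(K)$-realizable with $K^{O(1)}$ pairs.

Increase the number $M$ of pairs, keeping it polynomial in $K$, until it exceeds $\max F'-\min F'$. We have
$$\tau(\sigma,\pi_1)+\tau(\sigma,\pi_2)=\tau(\pi_1,\pi_2)+2\,|(\pi_1\cap\pi_2)-\sigma| .$$
By (2), the optimal aggregations are therefore the orders that minimize $F$ among admissible orders. By Lemma 8, any one of them reveals $vc(G')$, and hence $vc(G)$.

The instance is built in polynomial time, and has lead zero, $k=O(\sqrt N)$ and $nm=N^{O(1)}$. An algorithm as in the theorem would compute $vc(G)$ in time $2^{o(N)}N^{O(\sqrt N)}=2^{o(N)}$, contrary to Lemma 1(a). ∎

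### 4.2 A lead of one vote

**Theorem 3.** *For $k$-splits with lead one, deciding whether the optimum total distance is at most a given number is W[1]-hard with parameter $k$. Under ETH, it cannot be done in time $f(k)(nm)^{o(k)}$ for any computable $f$.*

Here $\pi_2$ is the reverse of $\pi_1$, so every interval is a block and $\tau(\sigma,\pi_1)+\tau(\sigma,\pi_2)$ is constant. If we realize a function $F$ and add one more copy of $\pi_1$, we obtain an instance with lead one and
$$\tau(\sigma,\mathcal I)\simeq\tau(\sigma,\pi_1)+2F(\sigma).\tag{3}$$
The idea is that the first term multiplies numbers that are encoded far apart in $\pi_1$. This allows us to test them for equality.

**Encoding words.** For integers $h$ and $L$, take $L$ *groups* of candidates. Group $t$ consists of *markers* $r_{t,1},\dots,r_{t,h}$ and a *letter* $e_t$. The order $\pi_1$ lists the groups in turn, each as $r_{t,1},\dots,r_{t,h},e_t$. A function is *local* if it is an integer combination of the constant $1$ and of indicators $[p<q]$ with $p$ and $q$ in the same group or in consecutive groups. By Lemma 5(a), local functions are $(2h+2)$-realizable, with one pair for each unit of absolute value in the coefficients.

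Call $\sigma$ *aligned* if, for all indices in range,
$$r_{t,j}<_\sigma r_{t,j+1},\qquad r_{t+1,j}<_\sigma r_{t,j},\qquad r_{t,j}<_\sigma r_{t+1,j+1}.\tag{4}$$
The *word* of an aligned order is $\lambda=(\lambda_1,\dots,\lambda_L)$, where the *label* $\lambda_t$ is the number of markers of group $t$ that precede $e_t$. On aligned orders, the indicator of $\lambda_t\ge j$ is $[r_{t,j}<e_t]$. So every integer function of a single label agrees on these orders with a local function.

For $\lambda\in\{0,\dots,h\}^L$, let $\sigma_\lambda$ list the letters with label $0$, then $r_{L,1},\dots,r_{1,1}$, then the letters with label $1$, then $r_{L,2},\dots,r_{1,2}$, and so on. Letters with equal labels are listed by increasing index. This order is aligned and has word $\lambda$. The following lemma is proved in the appendix.

**Lemma 9.** *If $\sigma$ is aligned and has word $\lambda$, then $\tau(\sigma,\pi_1)\ge\tau(\sigma_\lambda,\pi_1)$. If also $|\lambda_t-\lambda_{t+1}|\ge2$, then the one of $e_t,e_{t+1}$ with the smaller label comes first in $\sigma$.*

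*Proof of Theorem 3.* Take an instance $G$ of the problem in Lemma 1(b). Number the vertices within each class starting from $1$. We may assume that every two classes are joined by an edge. Put $h=6\kappa+4$, and let $Q$ be a positive even integer to be chosen later.

*The letters.* A letter of *colour* $i$ is allowed the labels $6i$ and $6i+4$. A *connector* for $i<j$ is allowed the labels $6i+2$ and $6j+2$. The *bit* $x_t$ of a letter is $0$ for its smaller allowed label and $1$ for its larger one.

The sequence of letters has one *section* for each pair $i<j$. Let $(\alpha_1,\beta_1),\dots,(\alpha_b,\beta_b)$ be the edges between $V_i$ and $V_j$, given by the numbers of their endpoints. For $c=1,\dots,b$ in turn, the section has four *runs* of letters, with colours $i,j,i,j$ and lengths $Q\alpha_c,Q\beta_c,Q\alpha_c,Q\beta_c$. One connector stands between every two consecutive runs of the section.

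A word is *valid* if it uses allowed labels and each section satisfies the following conditions:

- Bits are constant on each run, and each connector repeats the bit before it.
- For some bits $1=s_1\ge s_2\ge\dots\ge s_{b+1}=0$, the four runs of edge $c$ have bits $s_c,\ s_c,\ 1-s_{c+1},\ 1-s_{c+1}$.

We say that the section *selects* the unique edge $c$ with $s_c-s_{c+1}=1$. Valid words correspond bijectively to selections of one edge in each section.

Given allowed labels, validity can be expressed by constraints on single bits and on pairs of consecutive bits. Indeed, in addition to the first condition, we require that the first and last bits of a section are $1$. The required relation between a connector and the next letter cycles through "equal", "not both zero", "equal" and "different".

*Enforcing validity.* Let $P_1$ count the violated relations in (4). Let $P_2$ be a local function that, on aligned orders, counts the letters whose labels are not allowed.

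Now consider orders with $P_1=P_2=0$. On these, each bit agrees with a local function. All labels are even, so Lemma 9 applies to any two consecutive letters with different labels. Let $g$ be a connector for $i<j$, and let $u$ and $v$ be its neighbouring letters of colours $i$ and $j$. Then
$$[g<u]=(1-x_g)\,x_u,\qquad [v<g]=(1-x_v)\,x_g .$$
So the product of a connector's bit with either neighbouring bit agrees with a local function. The same then holds for the indicator that a given constraint on these two bits is violated.

For consecutive letters in a run, we use $2[e_{t+1}<e_t]+x_{t+1}-x_t$. This function is non-negative, is positive if the two bits differ, and is zero at $\sigma_\lambda$ if they are equal.

Summing over all constraints gives a local function $P_3$. On orders with $P_1=P_2=0$, it is non-negative, and it is positive if the word is not valid. For valid $\lambda$, all three functions vanish at $\sigma_\lambda$.

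*Counting inversions.* Let $\lambda$ be valid. Let $c_S$ be the edge selected by section $S$, and let $a_{S,i}$ be the number of its endpoint in $V_i$, for each of the two colours $i$ of $S$. Let $D_{S,i}$ be the sum of the corresponding numbers over all edges of the section.

All four runs of the selected edge have bit $1$. For any other edge, exactly one run of each colour has bit $1$. Hence $S$ has $Q(D_{S,i}+a_{S,i})$ letters of colour $i$ with bit $1$, and $Q(D_{S,i}-a_{S,i})$ with bit $0$.

We count the pairs on which $\sigma_\lambda$ and $\pi_1$ disagree. At most $4|E(G)|\,n$ of them involve a connector. The others are of three kinds.

- Pairs of markers, and pairs of letters with different colours, contribute a constant.
- Pairs of a marker and a letter of $S$, and pairs of letters of the same colour within $S$, contribute a function of $c_S$ alone.
- Pairs of letters of colour $i$, one in $S$ and one in a later section $S'$, contribute $Q^2(D_{S,i}+a_{S,i})(D_{S',i}-a_{S',i})$.

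Since $-aa'=\tfrac12\big((a-a')^2-a^2-a'^2\big)$, we obtain
$$\tau(\sigma_\lambda,\pi_1)=\sum_S\gamma_S(c_S)+\frac{Q^2}{2}\,\Delta(\lambda)+\varepsilon(\lambda),\qquad \Delta(\lambda)=\sum_i\sum_{S<S'}(a_{S,i}-a_{S',i})^2 .$$
Here the inner sum is over pairs of sections with colour $i$, and $0\le\varepsilon(\lambda)\le4|E(G)|\,n$. The functions $\gamma_S$ take integer values, and are bounded by and computable in time polynomial in $|G|$ and $Q$. Some valid word has $\Delta(\lambda)=0$ if and only if $G$ has the required clique.

*The instance.* The indicator of $c_S=c$ is $s_c-s_{c+1}$, which is linear in the bits. So some local function $\Gamma$ equals $\sum_S\lfloor\gamma_S(c_S)/2\rfloor$ on all aligned orders with valid words. We apply (3) to
$$F=\Lambda_1P_1+\Lambda_2P_2+\Lambda_3P_3-\Gamma .$$
The integers $\Lambda_3,\Lambda_2,\Lambda_1$ are chosen in this order, each larger than $n^2$ plus the sum of the absolute values of the coefficients in all terms to its right. They can be taken polynomial in $|G|$ and $Q$.

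Comparison with any $\sigma_\lambda$ for valid $\lambda$ shows, in turn, that an optimal aggregation has $P_1=0$, $P_2=0$ and $P_3=0$. By Lemma 9, the minimum of the right side of (3) is then attained at some $\sigma_\lambda$ with $\lambda$ valid. For every valid $\lambda$, the value at $\sigma_\lambda$ is
$$\frac{Q^2}{2}\,\Delta(\lambda)+\varepsilon'(\lambda),\qquad 0\le\varepsilon'(\lambda)\le4|E(G)|\,n+\kappa^2 .$$
Since $n\le Q\,|G|^{O(1)}$, some even $Q=|G|^{O(1)}$ satisfies $Q^2/2>4|E(G)|\,n+\kappa^2$. For this $Q$, the minimum is less than $Q^2/2$ exactly when $G$ has the required clique.

The instance, and the additive constant in (3), are computed in polynomial time. The instance has a split with lead one and $k=4h+4=O(\kappa)$. Both claims now follow from Lemma 1(b). ∎

## References

[1] E. Arrighi, H. Fernau, D. Lokshtanov, M. de Oliveira Oliveira, and P. Wolf. Diversity in Kemeny rank aggregation: a parameterized approach. *IJCAI*, 2021.

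[2] J. Bartholdi III, C. A. Tovey, and M. A. Trick. Voting schemes for which it can be difficult to tell who won the election. *Social Choice and Welfare* 6, 1989.

[3] N. Betzler, M. R. Fellows, J. Guo, R. Niedermeier, and F. A. Rosamond. Fixed-parameter algorithms for Kemeny rankings. *Theoretical Computer Science* 410, 2009.

[4] D. Cornaz, L. Galand, and O. Spanjaard. Kemeny elections with bounded single-peaked or single-crossing width. *IJCAI*, 2013.

[5] M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. *Parameterized Algorithms*. Springer, 2015.

[6] M. Duchin and K. Tapp. Metric geometry for ranking-based voting: tools for learning electoral structure. arXiv:2602.10293, 2026.

[7] C. Dwork, R. Kumar, M. Naor, and D. Sivakumar. Rank aggregation methods for the Web. *WWW*, 2001.

[8] P. Faliszewski, A. Kaczmarczyk, K. Sornat, S. Szufa, and T. Wąs. Diversity, agreement, and polarization in elections. *IJCAI*, 2023.

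[9] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63, 2001.

[10] D. S. Johnson and M. Szegedy. What are the least tractable instances of max independent set? *SODA*, 1999.

[11] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

[12] M. Karpinski and W. Schudy. Faster algorithms for feedback arc set tournament, Kemeny rank aggregation and betweenness tournament. *ISAAC*, 2010.

[13] P. Madarasi. The complexity of Kemeny aggregation with three rankings. arXiv:2607.28588, 2026.

[14] D. C. McGarvey. A theorem on the construction of voting paradoxes. *Econometrica* 21, 1953.

[15] N. Nishimura and N. Simjour. Parameterized enumeration of (locally-) optimal aggregations. *WADS*, 2013.

[16] D. Peters. Kemeny rank aggregation is NP-hard for three voters. arXiv:2607.25540, 2026.

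[17] N. Simjour. Improved parameterized algorithms for the Kemeny aggregation problem. *IWPEC*, 2009.

## Appendix

**Proof of Lemma 6.** Consider the sites whose value of $\xi$ lies in a closed interval of length $R$. Each of the $K$ horizontal grid lines contains at most two of them. On the vertical grid lines we have $\xi(aK,j)=aKR-j$ with $0\le j<KR$, so $\xi$ is injective there. These lines therefore contain at most $R+1$ of the sites in total. At most two of the sites are nodes, because nodes have distinct values of $\xi$ that are multiples of $K$. So the sites hold $O(K)$ candidates.

The same bound holds for $\eta$. A step spans an interval of length $R$ in the relevant function, and a jump spans one of length $K$. Hence $|Z|=O(K)$.

For the second claim, we may assume by symmetry that the link is horizontal. Since $\xi$ and $\eta$ are linear, we may translate its lower end to $(0,0)$. Let the stray $z$ be at $(i,j)$.

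In a step, $q$ is at $(t,0)$ and $p$ is at $(t+1,0)$. The stray precedes $p$ in $\pi_1$, and $Rt\le Ri-j\le R(t+1)$.

- If $j=0$, then $z$ is at the site of $p$ or $q$, which is impossible.
- If $j>0$, then $i>0$, so (ii) holds.
- If $j<0$, then $i\ge t+j/R$. Thus $\eta(i,j)-\eta(t+1,0)=Rj-i+t+1\le(R-1/R)j+1<0$, so (i) holds.

In a jump, $p$ is at $(0,0)$ and $q$ is at $(K,0)$. The stray precedes $p$ in $\pi_2$, and $-K\le Rj-i\le0$.

- If $j=0$, then $z$ is at a site of the link, so it is not a stray.
- If $j>0$, then $i\ge Rj>0$, so (ii) holds.
- If $j<0$, then $i\le Rj+K=j+K(j+1)\le j$. Thus $\xi(i,j)\le(R-1)j<0=\xi(0,0)$, so (i) holds. ∎

**Proof of Lemma 7.** Write $s\prec s'$ if both coordinates of the site $s'$ are strictly larger than those of $s$. The candidate at a site of level $\ell'$ that is not a node has $\theta=\lfloor\ell'\rfloor+0.5$.

Let $s$ be a node of level $\ell$, and let $s\prec s'$. One coordinate of $s'$ is a multiple of $K$, so the level of $s'$ exceeds $\ell+1$. If $s'$ is a node, its level is at least $\ell+2$. In either case, all candidates at $s'$ have $\theta\ge\ell+1.3$. Symmetrically, if $s'\prec s$, then all candidates at $s'$ have $\theta\le\ell-1.3$.

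Consider a step or jump on a link whose lower end has level $\ell$. A stray $z$ that occurs in $S(p,q)$ satisfies (ii). Therefore $\theta(z)\ge\ell+1.3>\ell+0.7\ge\theta(p)$, and $S(p,q)=0$.

For admissibility, let $p$ precede $q$ in both reference orders. Their sites $s=(i,j)$ and $s'=(i',j')$ are distinct, since each site is a block. Also $\xi(s)\le\xi(s')$ and $\eta(s)\le\eta(s')$. The identities
$$(R^2-1)\,i=R\xi+\eta,\qquad (R^2-1)\,j=R\eta+\xi$$
show that at least one of these inequalities is strict, and then that $s\prec s'$. If either site is a node, the bounds above give $\theta(p)<\theta(q)$.

Suppose that neither site is a node. If both lie on horizontal lines, or both on vertical lines, their levels differ by more than one. Otherwise, one of $i'+j$ and $i+j'$ is a multiple of $K$, and it lies strictly between $i+j$ and $i'+j'$. In both cases the integer part of the level increases, so $\theta(p)<\theta(q)$. ∎

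**Proof of Lemma 9.** The orders $\sigma$ and $\sigma_\lambda$ agree within each group. Let $p$ be in group $t$ and $p'$ in group $t'>t$, and suppose that $\sigma_\lambda$ puts $p'$ before $p$. Let $j$ be the second index of $p$ if $p$ is a marker, and let $j=\lambda_t$ if $p=e_t$.

By the definition of $\sigma_\lambda$, either $p'$ is a marker with second index at most $j$, or it is a letter with label less than $j$. In particular $j\ge1$, and (4) gives
$$p'\le_\sigma r_{t',j}<_\sigma r_{t,j}\le_\sigma p .$$
Thus every pair on which $\sigma_\lambda$ disagrees with $\pi_1$ is also a pair on which $\sigma$ disagrees with $\pi_1$. This proves the first claim, and the second when $\lambda_t>\lambda_{t+1}$. If instead $\lambda_{t+1}\ge\lambda_t+2$, then (4) gives
$$e_t<_\sigma r_{t,\lambda_t+1}<_\sigma r_{t+1,\lambda_t+2}<_\sigma e_{t+1}.\qquad∎$$
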